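# The degree of combination functions and the complexity of relational Bayesian networks over typed domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which combination functions allow exact inference in every fixed relational Bayesian network to take time polynomial in the size $N$ of a typed domain. We admit any finite set of polynomial-time computable functions. The answer depends on the *order* of probability formulas, the largest number of domain elements that interact in one monomial. Given a bound $M$ on the order, inference takes time $\mathrm{poly}(N)\,2^{\mathrm{poly}(M)}$. Conversely, any formula of order $M$ can be used to count the models of any first-order sentence on $M$ elements. For sets that contain the mean, this yields an algebraic classification. Polynomials of degree $(\log n)^{o(1)}$ in their $n$ arguments are tractable. Any function that is not a polynomial, or that has degree $n^{\Omega(1)}$, gives a fixed network with $\#\mathrm P_1$-hard inference. Under an almost-everywhere exponential hardness assumption for model counting, the tractability condition is also necessary. The results hold for untyped domains as well if three root probabilities are part of the input.

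*Keywords:* Relational Bayesian networks; Combination functions; Lifted inference; Complexity theory

## 1. Introduction

A relational Bayesian network (RBN) describes a probability distribution for every finite domain at once [5]. Its combination functions, such as max, noisy-or and mean, let a variable depend on a whole population. When he introduced the language, Jaeger asked for inference methods that exploit the interchangeability of individuals so as to scale with the domain. Inference that is polynomial in the domain size is now called *domain-lifted* [19].

Mauá and Cozman [13] showed that the cost of inference varies widely with the combination functions allowed. They closed with two questions: what happens with the mean alone, and what criterion gives informative results for *arbitrary* combination functions? Most of their analysis takes the network as input. We answer both questions for domain complexity, where the network is fixed and the domain grows.

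Known lower bounds on domain complexity rest on logic. The function max expresses first-order quantifiers [5], and quantifiers make inference intractable under standard assumptions [1,3,6]. Known tractable classes restrict the logical structure, usually to two variables [11,19,20], and recent work refines that boundary [12,17]. There are also lifted operators for particular aggregates [2,9], and limit theorems for continuous ones [10,21]. To our knowledge, none of this work decides whether exact inference is liftable for unrestricted networks that use only the mean, or the mean and a smooth function such as $1/(2+x)$.

We show that one quantity controls the problem. The *order* of a probability formula is the largest number of domain elements mentioned by a monomial of its multilinear expansion, and it acts as an effective domain size. Inference is exponential only in a polynomial of the order (Theorem 6). In the other direction, every formula of order $M$ can simulate first-order model counting on $M$ elements, however small its high-order terms are (Theorem 7).

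We then compute the order from the combination functions. In the presence of the mean, *every* polynomial-time function that is not a polynomial is hard, and polynomials are classified by their degree (Theorem 14). Table 1 lists the consequences.

**Table 1.** Domain complexity of exact inference over typed domains, for finite sets of polynomial-time combination functions. Here $n$ is the number of arguments. Upper bounds hold for every fixed network, and lower bounds for some fixed network.

| Combination functions | Domain complexity |
|---|---|
| mean | closed form for large $N$ |
| mean and polynomials of degree $(\log n)^{o(1)}$ | polynomial |
| mean and polynomials of degree $(\log n)^{\Theta(1)}$ | quasi-polynomial$^a$ |
| mean and a polynomial of degree $n^{\Omega(1)}$ | $\#\mathrm P_1$-hard |
| mean and any non-polynomial function | $\#\mathrm P_1$-hard |
| any function with a neutral element, nonconstant on nonempty multisets | $\#\mathrm P_1$-hard |

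$^a$ Neither polynomial nor $\#\mathrm P_1$-hard, under Assumption 4.

Our domains are *typed*: some unary root relations are fully observed, as are the students and courses in [13, Example 1]. The lower bounds use types only to supply three numbers. We classify sets of functions, so a hard set may still admit tractable networks.

Sections 2 and 3 give background on RBNs and on counting. Section 4 proves the two general bounds, and Section 5 applies them to combination functions. Section 6 explains when types can be removed, and Section 7 lists what remains open.

## 2. Relational Bayesian networks

### 2.1. Definition and semantics

We use the language of [5,13]. A *combination function* maps finite multisets of rationals in $[0,1]$ to rationals in $[0,1]$. By convention, $\mathrm{mean}\{\}=0$. A *probability formula* has one of four forms:

- a rational constant in $[0,1]$;
- an atom $r(X_1,\dots,X_j)$;
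- a convex combination $F_1F_2+(1-F_1)F_3$ of probability formulas;
- an expression $f\{F_1,\dots,F_j\mid \mathbf Y;\alpha\}$, where $f$ is a combination function, $\mathbf Y$ is a possibly empty tuple of bound variables, and $\alpha$ is a Boolean combination of equalities between variables.

We omit $\alpha$ when it is a tautology. Given a domain $\mathcal D=\{1,\dots,N\}$, an interpretation $\mu$ of the relations, and values $a$ for the free variables, a formula has a value $F^\mu(a)\in[0,1]$. In the last form, $f$ is applied to the multiset with one entry $F_i^\mu(a,b)$ for each $i$ and each tuple $b$ satisfying $\alpha(a,b)$.

An RBN assigns a formula $F_r$ to each of finitely many relations $r$, with acyclic dependencies. The relations are generated in topological order. Given the earlier relations, the ground atoms $r(a)$ are independent, and each is true with probability $F_r^\mu(a)$. We allow $F_r$ to ignore some arguments of $r$. This is harmless, because a variable $X$ can be made to occur by writing $t(X)F+(1-t(X))F$ for an auxiliary root $t$.

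For a set $\mathcal F$ of combination functions, an *$\mathcal F$-formula* or *$\mathcal F$-network* is one that uses only functions from $\mathcal F$.

A network may designate some unary roots as *types*. Their interpretations are supplied with the domain, and all probabilities are conditional on them. The types partition the domain into a bounded number of *classes*.

### 2.2. The order of a probability formula

For a set $S$ of ground atoms, let $x^S$ be the product of their $0/1$ values, and let $\mathrm{supp}(S)$ be the set of domain elements occurring in $S$. Every function of $\mu$ has a unique expansion $\sum_S h_Sx^S$.

**Definition 1.** The *degree* of a function of $\mu$ is the largest $|S|$ with $h_S\neq0$. Its *order* is the largest $|\mathrm{supp}(S)|$ with $h_S\ne0$. Both are zero for constants. For a formula $F$, let $\deg_N F$ and $\mathrm{ord}_N F$ be the largest degree and order of $\mu\mapsto F^\mu(a)$, over all tuples $a$ from a domain of size $N$.

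Equivalently, a function has order at most $M$ if it is a sum of functions that each depend on a substructure with at most $M$ elements. The order is at most the degree times the largest arity.

**Example 2.** The formula $\mathrm{mean}\{r(Y)\mid Y\}$ has order 1, although it depends on $N$ atoms. The formula $\mathrm{mean}\{\mathsf{link}(X,Z)\,\mathsf{link}(Z,Y)\mid Z\}$ has order 3 when $N\ge3$. The formula $\max\{r(Y)\mid Y\}=1-\prod_b(1-r(b))$ has order $N$. □

## 3. The complexity of counting models

Valiant's class $\#\mathrm P_1$ consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine on unary inputs [18]. Hardness always refers to polynomial-time Turing reductions.

Let $\Phi$ be a function-free first-order sentence with equality. We write $\mathrm{FOMC}(\Phi,n)$ for the number of its models on $\{1,\dots,n\}$. For fixed $\Phi$, this function belongs to $\#\mathrm P_1$.

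**Theorem 3** (Beame et al. [1, Theorem 3.1]). *There is a sentence $\Phi$ for which $n\mapsto\mathrm{FOMC}(\Phi,n)$ is $\#\mathrm P_1$-complete.*

Our algorithms and reductions are unconditional. To locate the exact boundary of polynomial time we need a quantitative hypothesis, which we invoke only where stated.

**Assumption 4.** For every $c$ there is a sentence $\Phi$ such that every algorithm computing $\mathrm{FOMC}(\Phi,n)$ takes more than $2^{n^c}$ steps for all but finitely many $n$.

This is stronger than $\#\mathrm P_1\not\subseteq\mathrm{FP}$. For comparison, exhaustive search takes $2^{O(n^j)}$ steps when the relations have arity $j$.

## 4. Domain complexity of relational Bayesian networks

Each network $\mathcal B$ defines a problem $\mathrm{INF}(\mathcal B)$:

**Input:** A domain size $N$ in unary, an interpretation of the types, and a ground atom $r(a)$.

**Output:** The rational number $\mathbb P(r(a)=1)$.

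We adopt the following throughout.

**Assumption 5.** The set $\mathcal F$ is finite, and each of its functions is computable in time polynomial in the length of the list of its arguments.

A fixed formula can then be evaluated in time polynomial in $N$. We call $\mathcal F$ *liftable* if $\mathrm{INF}(\mathcal B)$ is in FP for every $\mathcal F$-network $\mathcal B$. We call it *hard* if $\mathrm{INF}(\mathcal B)$ is $\#\mathrm P_1$-hard for some $\mathcal F$-network.

Unrestricted evidence would hide the effect of combination functions. With $F_s(X)=1/2$ and $F_r(X,Y)=s(X)s(Y)$, the probability that $r$ is false on the edges of a given graph already counts its independent sets. (Theorem 23 of [13] claims polynomial time for fixed networks with polynomial-time formulas. Its proof treats the exponentially many interpretations as polynomially many, and we do not use it.)

### 4.1. RBNs with formulas of low order

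The upper bound handles conjunctions, and hence conditional probabilities.

**Theorem 6.** *For every $\mathcal F$-network there is a constant $c$ with the following property. Given a typed domain of size $N\geq2$ and a number $M$ with $\mathrm{ord}_NF_r\le M$ for all $r$, the probability of any conjunction of $k$ ground literals can be computed in time $N^c\,2^{(k+M+1)^c}$.*

**Proof.** Substitute the given values for the type atoms; this increases no order. Sort the other relations topologically, and let $j$ be the largest arity. By inclusion–exclusion, it suffices to compute $P(S)=\mathbb E[x^S]$ for sets $S$ of at most $k$ atoms. We do so recursively, with $P(\emptyset)=1$.

Let $r$ be the last relation occurring in $S$, let $S'$ consist of the atoms of $S$ from other relations, and put $s=|\mathrm{supp}(S)|$. The atoms of $r$ are independent given the earlier relations, so
$$P(S)=\mathbb E[H],\qquad H=x^{S'}\prod_{r(b)\in S}F_r(b).$$
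Write $H=\sum_Th_Tx^T$. Only relations earlier than $r$ occur in this expansion. The product has at most $(s+1)^j$ factors, so $h_T\neq0$ implies
$$|\mathrm{supp}(T)|\le s':=s+(s+1)^jM.$$
Each coefficient is given by Möbius inversion:
$$h_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}H(\mu_{T'}),$$
where $\mu_{T'}$ makes exactly the non-type atoms in $T'$ true.

Let $C_1,\dots,C_g$ be the classes with the elements of $\mathrm{supp}(S)$ removed. Permuting elements within these sets changes neither $h_T$ nor $P(T)$. Therefore, for $J_i\subseteq C_i$, the sum of $h_TP(T)$ over all $T$ with $\mathrm{supp}(T)\cap C_i=J_i$ for every $i$ depends only on the sizes $|J_i|$.

Choose $W_i\subseteq C_i$ of size $\min(s',|C_i|)$, and put $W=\mathrm{supp}(S)\cup\bigcup_iW_i$. With $t_i=|\mathrm{supp}(T)\cap C_i|$, we obtain
$$P(S)=\sum_{\substack{\mathrm{supp}(T)\subseteq W\\ |\mathrm{supp}(T)|\le s'}}h_T\,P(T)\prod_{i=1}^g\frac{\binom{|C_i|}{t_i}}{\binom{|W_i|}{t_i}}.$$

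The recursion depth is bounded by the number of relations, which is constant. Hence every set $W$ that arises has size $(k+M+1)^{O(1)}$, and so does the set of atoms over it. The unfolded recursion is an expression in sums and products with $2^{(k+M+1)^{O(1)}}$ leaves, each computable in time polynomial in $N$. The lengths of intermediate numbers are at most linear in the total length of this expression. □

### 4.2. RBNs with formulas of high order

Call a formula *short* if all its values on domains of size $N$ have a common denominator of $N^{O(1)}$ bits. A formula that takes polynomially many values is short.

**Theorem 7.** *Suppose $\mathcal F$ contains a nonconstant function. For every $\mathcal F$-formula $F$ and every sentence $\Phi$, there are an $\mathcal F$-network $\mathcal B$ with types and an algorithm as follows. Given $N$, the algorithm makes polynomially many calls to $\mathrm{INF}(\mathcal B)$ on domains of size $N$, and returns $\mathrm{ord}_NF$ together with*
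$$\mathrm{FOMC}(\Phi,n)\quad\text{for all }1\le n\le\mathrm{ord}_NF.$$
*Its running time is polynomial in $N$ and the length of the answers. If $F$ is short, it is polynomial in $N$.*

The formula $F$ need not express anything resembling a quantifier. We first evaluate it on two correlated random structures, which produces a polynomial with nonnegative coefficients and one variable per domain element. We then use the top-degree terms of that polynomial as universal quantifiers. The first step is the standard noise-stability identity [16], with terms grouped by domain elements as in Hoeffding's decomposition [4]. Extracting counts by interpolation goes back to Valiant [18].

Fix values $a$ for the free variables of $F$, and let $M$ be the order of $F(a)$. By symmetry, only the equality pattern of $a$ matters, so the algorithm can try all patterns and keep the largest $M$. Every relation introduced below, except the types, carries the free variables of $F$ as extra leading arguments. They are passed on unchanged and set to $a$ in queries, and we omit them from the notation.

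Expand $F(a)=\sum_S\hat F(S)\chi_S$, where $\chi_S$ is the product of the $\pm1$ values of the atoms in $S$. For $A\subseteq\mathcal D$, define
$$w_A=\sum_{\mathrm{supp}(S)=A}\hat F(S)^2,\qquad K(z_1,\dots,z_N)=\sum_{A\subseteq\mathcal D}w_A\prod_{b\in A}z_b. \tag{1}$$
Each $\chi_S$ is a linear combination of the $x^T$ with $T\subseteq S$, and conversely. Hence $M$ is the largest size of a set $A$ with $w_A>0$, unless $F(a)$ is identically zero.

We need a way to compose subnetworks, in the spirit of Bernoulli factories [8]. Fix some *base* relations, with interpretation $\mu$. A *sampler* with variables $\mathbf X$ is an acyclic collection of further relations, defined by $\mathcal F$-formulas, such that:

- each has $\mathbf X$ as its first arguments;
- they mention one another only with those same first arguments, while base relations may be mentioned freely;
- one of them, $\mathsf{out}(\mathbf X)$, is the output.

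The sampler *realizes* the function $p(b)=\mathbb P(\mathsf{out}(b)=1\mid\mu)$. Distinct tuples $b$ involve disjoint sets of non-base atoms, so the outputs are independent given $\mu$. In particular, adding dummy variables to $\mathbf X$ produces independent copies.

**Lemma 8.** *Every $\mathcal F$-formula over the base relations is realizable. Moreover:*

*(a) Convex combinations of realizable functions are realizable.*

*(b) If $Q$ is a fixed polynomial with rational coefficients in realizable functions, then $1/2+\varepsilon Q$ is realizable for some rational constant $\varepsilon>0$.*

*(c) If $p(\mathbf X,Y)$ is realizable, then so is $K_Y[p]:=K(p(\mathbf X,1),\dots,p(\mathbf X,N))$.*

**Proof.** A formula is realized by a single relation. For (a), apply the convex combination to the outputs of three disjoint samplers. This also gives products, complements and mixtures with rational weights.

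For (b), we may assume $Q\ne0$. Write $Q=\sum_i\gamma_im_i$ with monomials $m_i$, and put $\gamma=\sum_i|\gamma_i|$. Mixing the functions $(1+\mathrm{sign}(\gamma_i)m_i)/2$ with weights $|\gamma_i|/\gamma$ gives $1/2+Q/(2\gamma)$.

For (c), let $z(\mathbf X,Y)$ be the output of a sampler for $p$. For each relation $r(\mathbf Y)$ occurring in $F$, introduce $r'$ and $r''$ with
$$F_{r'}(\mathbf X,\mathbf Y)=\tfrac12,\qquad F_{r''}(\mathbf X,\mathbf Y)=\zeta\cdot r'(\mathbf X,\mathbf Y)+(1-\zeta)\cdot\tfrac12,\qquad \zeta=\prod_i z(\mathbf X,Y_i).$$
Rename the bound variables of $F$ away from $\mathbf X$. Obtain $F'$ and $F''$ from $F$ by replacing each $r(\cdot)$ with $r'(\mathbf X,\cdot)$ and $r''(\mathbf X,\cdot)$, respectively. The output has formula $F'\cdot F''$.

Fix $\mathbf X$ and condition on $Z=\{b:z(\mathbf X,b)=1\}$. The primed structure is uniformly random. The doubly primed structure copies the atoms whose arguments all lie in $Z$, and draws the others afresh. Thus $\mathbb E[\chi'_S\chi''_T]$ is 1 if $S=T$ and $\mathrm{supp}(S)\subseteq Z$, and is 0 otherwise. The output is therefore true with probability $\sum_{A\subseteq Z}w_A$. Given $\mu$, the events $b\in Z$ are independent with probabilities $p(\mathbf X,b)$. Averaging over $Z$ gives $K_Y[p]$. □

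The next lemma simulates the quantifiers, using three symbolic probabilities.

**Lemma 9.** *There are a constant $c$ and an untyped $\mathcal F$-network, some of whose roots have symbolic probabilities $\theta,\sigma,\tau$, as follows. Two of its atoms have probabilities $R$ and $R_0$ that are polynomials of degree less than $(M+1)^c$ in each of $\theta,\sigma,\tau$. From these polynomials one can compute $M$ and $\mathrm{FOMC}(\Phi,n)$, for $1\le n\le M$, in polynomial time.*

**Proof.** The base relations are those of $\Phi$, with probability $1/2$, and two unary relations $u$ and $v$, with probabilities $\sigma$ and $\tau$. Relativize the quantifiers of $\Phi$ to $v$. By passing to prenex form and inserting dummy quantifiers, write the result as
$$\neg\forall X_1\,\neg\forall X_2\cdots\neg\forall X_m\,\psi,$$
with $m\geq1$ and $\psi$ quantifier-free. Put $\psi_m=\psi$ and $\psi_{i-1}=\neg\forall X_i\,\psi_i$. Square brackets around a statement denote its $0/1$ truth value.

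Since some $f\in\mathcal F$ is nonconstant, there are constants with $f\{q_1,\dots,q_j\}\ne f\{\}$. So $[X=Y]$ is a rational affine function of the formula $f\{q_1,\dots,q_j\mid\emptyset;X=Y\}$. Hence $[\psi]$ is a fixed polynomial in realizable functions. The constant $\theta$ is realized by a root. By Lemma 8, for a suitable $\varepsilon\in(0,1/2]$ we can realize
$$p_m=\tfrac12+\varepsilon\theta\,[\psi],\qquad e_m=\varepsilon\theta,$$
and then, for $i=m,\dots,1$,
$$e_{i-1}=\tfrac12K_{X_i}[u(X_i)\,e_i],\qquad p_{i-1}=\tfrac12K_{X_i}[u(X_i)\,e_i]+\tfrac12\bigl(1-K_{X_i}[u(X_i)\,p_i]\bigr).$$
Here $p_i$ has free variables $X_1,\dots,X_i$, and $e_i$ has none. The outputs of the last two samplers have probabilities $R=\mathbb E[p_0]$ and $R_0=\mathbb E[e_0]$.

If $M=0$, both are constant. Assume now that $M\ge1$. As polynomials in $\theta$ and the base atoms, $p_m$ and $e_m$ have bounded total degree, and each step takes a bound $d\geq1$ to $M(d+1)\le2Md$. The expectation of a base monomial has degree in $\sigma$ and $\tau$ at most that of the monomial. This gives the degree bound in the statement.

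*The top coefficient in $\theta$.* Fix $\mu$, let $U$ be the interpretation of $u$, and put $d_i=M^{m-i}$. Suppose $q(Y)$ has degree at most $d_i$ in $\theta$, and let $\bar q(Y)$ be its coefficient of $\theta^{d_i}$. By (1), $K_Y[u\,q]$ has degree at most $d_{i-1}$, and its coefficient of $\theta^{d_{i-1}}$ is
$$\sum_{A\subseteq U,\ |A|=M}w_A\prod_{b\in A}\bar q(b). \tag{2}$$
So $p_i$ and $e_i$ have degree at most $d_i$. Write $\bar p_i$ and $\bar e_i$ for their coefficients of $\theta^{d_i}$. If $|U|<M$, then (2) gives $\bar p_0=\bar e_0=0$.

If $|U|=M$, the sum (2) has the single term $A=U$. Put $\kappa_m(U)=\varepsilon$ and $\kappa_{i-1}(U)=\frac12w_U\kappa_i(U)^M$. We claim that, for all $b\in U^i$,
$$\bar e_i=\kappa_i(U),\qquad \bar p_i(b)=\kappa_i(U)\,[U\models\psi_i(b)],$$
where $U\models$ refers to the substructure of $\mu$ induced on $U$. This is clear for $i=m$. The step for $\bar e$ is immediate from (2), and the step for $\bar p$ is
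$$\bar p_{i-1}(b)=\tfrac12w_U\kappa_i(U)^M\Bigl(1-\prod_{b'\in U}[U\models\psi_i(b,b')]\Bigr)=\kappa_{i-1}(U)\,[U\models\psi_{i-1}(b)].$$

*The coefficient of $\theta^{d_0}\sigma^M$.* The set $U$ has probability $\sigma^{|U|}(1-\sigma)^{N-|U|}$. Sets smaller than $M$ contribute nothing to $\theta^{d_0}$, and larger sets contribute only higher powers of $\sigma$. In $R_0$, the coefficient is therefore
$$\kappa=\sum_{|U|=M}\kappa_0(U).$$
This is positive, because all $w_U$ are nonnegative and some $w_U$ with $|U|=M$ is positive. In particular, $R_0$ has degree exactly $M^m$ in $\theta$, which reveals $M$.

Given $U$ of size $M$, the number of its elements that satisfy $v$ is binomial, and the structure on those elements is uniform. So the corresponding coefficient in $R$ is
$$\kappa\sum_{n=0}^M\binom Mn\tau^n(1-\tau)^{M-n}\pi_n,$$
where $\pi_n$, for $n\geq1$, is the fraction of structures on $n$ elements that satisfy $\Phi$. The value $\pi_0$ is irrelevant. The polynomials $\tau^n(1-\tau)^{M-n}$ are linearly independent, so dividing by $\kappa$ and solving a linear system gives every $\pi_n$. Multiplying by the number of structures gives $\mathrm{FOMC}(\Phi,n)$. □

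It remains to produce enough values of $\theta,\sigma,\tau$ from the types. The formula $F$ can do this too.

**Proof of Theorem 7.** Take the types as base relations. For a type $t$, Lemma 8 realizes
$$g_t=K_Y\bigl[(1+t(Y))/2\bigr]\in[0,1].$$
Let $t$ run through the sets $\{1,\dots,j\}$ for $j=0,\dots,N$. By (1), $g_t$ never decreases, and it increases strictly whenever the new element lies in a set $A$ with $w_A>0$. It therefore takes $L\ge M+1$ distinct values. We include a sampler for $g_t$ in the network, and learn these values with $N+1$ calls. If $L=1$, then $M=0$ and we are done.

Otherwise, let $\eta\in(0,1]$ be the smallest gap between two of the values. With $c$ as in Lemma 9, introduce types $t',t'',t_0,\dots,t_{c-1}$, and put
$$Q=\sum_{i=0}^{c-1}\Bigl(\frac{g_{t'}-g_{t''}}2\Bigr)^i g_{t_i}.$$
Interpret $t'$ and $t''$ so that $g_{t'}-g_{t''}=\eta$. The $L^c$ choices of $(g_{t_0},\dots,g_{t_{c-1}})$ give distinct values of $Q$. Indeed, if two choices first differ at index $i$, their values differ by at least
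$$(\eta/2)^i\Bigl(\eta-\sum_{l=1}^{c-1-i}(\eta/2)^l\Bigr)>0.$$
By Lemma 8(b), one fixed sampler thus realizes $L^c$ distinct known probabilities as the types vary.

Take three such samplers over disjoint types, one for each of $\theta,\sigma,\tau$. In the network of Lemma 9, replace each root having a symbolic probability by the output of a fresh copy of the appropriate sampler, with the arguments of the root as dummy variables. Given the types, the original relations have the same distribution as before, with the realized numbers in place of the symbols. This is the network $\mathcal B$.

We can now evaluate $R$ and $R_0$ on a grid with $L^c\geq(M+1)^c$ points per axis, where $L\le N+1$. Interpolation recovers both polynomials, and Lemma 9 gives the counts.

Finally, each local probability in $\mathcal B$ is a fixed polynomial in atoms and values of $F$. If $F$ is short, these probabilities have a common denominator of polynomial length. There are polynomially many ground atoms, so the answers have polynomial length. □

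### 4.3. The boundary of liftability

**Corollary 10.** *Suppose there are finitely many short $\mathcal F$-formulas and an $\epsilon>0$ such that, for every large $N$, one of them has order at least $N^\epsilon$ on some domain of size at most $N$. Then $\mathcal F$ is hard.*

**Proof.** Unbounded order requires a nonconstant function. Apply Theorem 7 to each formula and the sentence of Theorem 3, and take the disjoint union of the networks. Given a large $n$, run the algorithms on all domain sizes up to $\lceil n^{1/\epsilon}\rceil$. One of them returns $\mathrm{FOMC}(\Phi,n)$. □

We write $g(N)=(\log N)^{o(1)}$ if, for every $\epsilon>0$, we have $g(N)\le(\log N)^\epsilon$ for all large $N$. Bounded functions satisfy this condition.

**Theorem 11.** *If every $\mathcal F$-formula has order $(\log N)^{o(1)}$, then $\mathcal F$ is liftable. Under Assumption 4, the converse holds.*

**Proof.** Given a network, let $c$ be its constant in Theorem 6. For all large $N$ we may take $M=\lceil(\log N)^{1/c}\rceil$, and the running time is polynomial. For the remaining sizes, take $M=N$.

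Conversely, suppose that $\mathcal F$ is liftable, and that $\mathrm{ord}_NF\ge(\log_2 N)^{1/j}$ for some formula $F$, some integer $j$, and infinitely many $N$. Let $\Phi$ be any sentence. On input $n$, run the algorithm of Theorem 7 for every $N\le2^{(n+1)^j}$, and use exhaustive search if no order reaches $n$. Each run takes time polynomial in $N$. For the infinitely many inputs $n=\lfloor(\log_2N)^{1/j}\rfloor$ with $N$ as above, the total time is $2^{O(n^j)}$. This contradicts Assumption 4 with $c=j+1$. □

## 5. Classifying combination functions

### 5.1. RBNs with mean combination functions

A mean can be read as the selection of one parent at random [14]. Formulas that use only the mean have bounded order, so Theorem 6 applies. In fact, there is a closed form.

**Theorem 12.** *Fix a network whose only combination function is the mean. Fix also a conjunction of ground literals and the classes of the elements it mentions. For all large $N$, the probability of the conjunction is a fixed rational function of the class sizes. It is thus computable in time polynomial in $\log N$ when those sizes are given in binary.*

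**Proof.** Call an expression with free variables $\mathbf X$ *elementary* if it is a finite sum of terms
$$\rho(N)\sum_{\mathbf Y}[\alpha(\mathbf X,\mathbf Y)]\,A_1\cdots A_j,$$
where $\rho$ is a rational function over $\mathbb Q$, $\alpha$ is an equality constraint, and the $A_i$ are atoms. Sums and products of elementary expressions are elementary.

So are means, for large $N$. Once the equality pattern of the free variables is fixed, the size of the multiset is a polynomial in $N$. If this polynomial is zero, the mean is zero; otherwise we divide by it. Hence every formula of the network is elementary for large $N$. The indicator of the conjunction is also elementary, with its elements viewed as free variables.

Eliminate the non-type relations in reverse topological order. To eliminate $r$, split each term according to the equality pattern of all its variables, and delete repeated $r$-atoms. The remaining $r$-atoms denote distinct ground atoms. Taking the expectation given the earlier relations replaces each by an instance of $F_r$, and the result is again elementary.

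At the end, each sum counts tuples with prescribed equalities and types. Such a count is a polynomial in the class sizes. □

**Example 13.** Let $F_{\mathsf{link}}(X,Y)=1/2$ and
$$F_{\mathsf{close}}(X,Y)=\mathrm{mean}\{\mathsf{link}(X,Z)\,\mathsf{link}(Z,Y)\mid Z;\ Z\ne X\wedge Z\ne Y\}.$$
Among the $(N-2)^2$ pairs of paths from 1 to 2 and from 1 to 3, exactly $N-3$ share a link. Hence, for $N\ge3$,
$$\mathbb P(\mathsf{close}(1,2)=\mathsf{close}(1,3)=1)=\frac1{16}+\frac{N-3}{16(N-2)^2}.\qquad\square$$

### 5.2. RBNs with mean and arbitrary combination functions

Let $f_n$ be the restriction of $f$ to multisets of size $n$, viewed as a function on $(\mathbb Q\cap[0,1])^n$. Let $\deg f_n$ be its total degree if it is a polynomial, and $\infty$ otherwise. Put
$$\delta(n)=\max\{\deg f_m: f\in\mathcal F,\ 1\leq m\le n\}.$$

**Theorem 14.** *Let $\mathcal F$ satisfy Assumption 5 and contain the mean.*

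*(a) If $\delta(n)=(\log n)^{o(1)}$, then $\mathcal F$ is liftable.*

*(b) If some $f_n$ is not a polynomial, or if $\delta(n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then $\mathcal F$ is hard.*

*(c) Under Assumption 4, $\mathcal F$ is liftable if and only if $\delta(n)=(\log n)^{o(1)}$.*

A symmetric polynomial of degree $d$ is a polynomial in the means of the first $d$ powers of its arguments. In this sense, all the functions in (a) are built from means.

The first lemma transfers algebraic degree to formulas.

**Lemma 15.** *Let $P$ be a polynomial of degree at most $b$ in each of its $n$ variables. Substitute for the variables the means of $n$ disjoint blocks of $b$ atoms. The degree of the resulting function equals the total degree of $P$.*

**Proof.** Expand $P(y)$ in the basis $\prod_i\binom{by_i}{j_i}$, with $0\le j_i\le b$. Its total degree is the largest $\sum_ij_i$ that occurs. After substitution, this basis element is the sum of all monomials with exactly $j_i$ atoms from block $i$, for each $i$. Different basis elements share no monomial. □

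A non-polynomial function might still agree with a polynomial on every point that a domain of moderate size can reach. The second lemma uses polynomial-time computability to limit such agreement. Let $G_j=\{0,1/j,\dots,1\}^n$.

**Lemma 16.** *For each polynomial-time combination function $f$ there is an integer $c$ with the following property. If $n\geq1$, and a polynomial $P$ of total degree $d$ agrees with $f_n$ on $G_j$ for all $1\le j\le d^3$, then $d\le(n+1)^c$.*

**Proof.** Suppose $d>(n+1)^c$. The values of $f_n$ on these grids have $(n\log d)^{O(1)}$ bits. Since $n<d^{1/c}$ and $d>2^c$, they have at most $\sqrt d$ bits if $c$ is large enough.

Choose $y\in G_d$ at which the top homogeneous part of $P$ is nonzero. Then $p(\lambda)=P(\lambda y)$ has degree exactly $d$. It equals $f_n(\lambda y)$ at $\lambda=i/d$ for $0\le i\le d$, and at $\lambda=1/\ell$ for integers $1\le\ell\le d^2$.

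Let $q\le2^{(d+1)\sqrt d}$ be the product of the denominators of the numbers $p(i/d)$. Newton's formula gives
$$p(\lambda)=\sum_{i=0}^d\Delta_i\binom{d\lambda}{i},$$
where $\Delta_i$ is the $i$th forward difference of those numbers. Thus $q\Delta_i$ is an integer and $|\Delta_i|\le2^i$. The polynomial $d!\,q\,p$ has integer coefficients, and its leading coefficient $q\Delta_dd^d$ is a nonzero integer of $O(d^{3/2})$ bits.

There are $\Omega(d^2/\log d)$ primes up to $d^2$. For large $c$, one of them, say $\ell$, does not divide this leading coefficient. The denominator of $p(1/\ell)$ is then divisible by $\ell^d$. This contradicts the bound of $\sqrt d$ bits. □

**Proof of Theorem 14.** For (a), note that a convex combination at most adds the degrees of its subformulas. Applying a function to $m$ arguments multiplies the largest degree by at most $\delta(m)$. Multisets have polynomial size, so every formula satisfies
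$$\mathrm{ord}_NF\le C\,\delta(N^C)^C\qquad(N\ge2) \tag{3}$$
for some constant $C$. Theorem 11 applies.

For (b), suppose first that some $f_n$ is not a polynomial, and fix this $n$. Consider
$$F=f\bigl\{\mathrm{mean}\{r_1(Y)\mid Y\},\dots,\mathrm{mean}\{r_n(Y)\mid Y\}\mid\emptyset\bigr\}.$$
It takes at most $(N+1)^n$ values, so it is short. Let $P_N$ interpolate $f_n$ on $G_N$, with degree at most $N$ in each variable. There are $n$ atoms per element, so Lemma 15 gives $\mathrm{ord}_NF\ge(\deg P_N)/n$.

We claim that for every large $m$ there is an $N\le m^4$ with $\deg P_N>m$. Suppose this fails for some $m$. For each $j\le m^3$, the polynomials $P_{jm}$ and $P_m$ have degree at most $m$ and agree on $G_m$, so they are equal. Thus $P_m$ agrees with $f_n$ on $G_j\subseteq G_{jm}$ for all $j\le m^3$. Lemma 16 gives $\deg P_m\le d_0:=(n+1)^c$. If $m^3\ge d_0$, it follows that $P_m=P_{d_0}$.

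So if the claim failed for infinitely many $m$, the single polynomial $P_{d_0}$ would agree with $f_n$ on every grid, and hence at every rational point. This proves the claim, and Corollary 10 shows that $\mathcal F$ is hard.

Suppose next that every $f_n$ is a polynomial. Its coefficients are rational, by interpolation. Lemma 16 gives $\deg f_N\le(N+1)^c$. Put $w=2c+1$ and $b=N^w$, so that $b\ge2\deg f_N$ for $N\ge2$. For each $f\in\mathcal F$, consider
$$F_f=f\bigl\{\mathrm{mean}\{r(X,Y_1,\dots,Y_w)\mid Y_1,\dots,Y_w\}\mid X\bigr\}.$$
By Lemma 15, $\deg_NF_f=\deg f_N$. There are only $M^{w+1}$ atoms over $M$ elements, so
$$\mathrm{ord}_NF_f\ge(\deg f_N)^{1/(w+1)}. \tag{4}$$
Hardness follows from Corollary 10 once we show that $F_f$ is short.

Its values are those of $f_N$ on $G_b$, and each has at most $\beta=N^{O(1)}$ bits. For a prime $\ell>b$, let $e_\ell$ be the largest exponent of $\ell$ in the denominator of a coefficient of $f_N$. If $e_\ell>0$, then $\ell^{e_\ell}f_N$ reduces modulo $\ell$ to a nonzero polynomial of degree at most $b/2$. The $b+1$ grid coordinates are distinct modulo $\ell$. By the Schwartz–Zippel lemma, the reduction is nonzero on at least half of $G_b$, and at those points $\ell^{e_\ell}$ divides the denominator of the value.

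Averaging the logarithm of the denominator over $G_b$ gives $\frac12\sum_{\ell>b} e_\ell\log_2\ell\le\beta$. Hence $(b!)^\beta\prod_{\ell>b}\ell^{e_\ell}$ is a common denominator of polynomial length.

For (c), a hard set is not liftable under Assumption 4, so we may assume that every $f_n$ is a polynomial. If $\delta(n)$ is not $(\log n)^{o(1)}$, then for some $f$ and some $\epsilon>0$ we have $\deg f_N\ge(\log N)^\epsilon$ infinitely often. By (4) and Theorem 11, $\mathcal F$ is not liftable. □

Many models apply a *link function* $\varphi$ to a proportion [21]. We regard $\varphi$ as the combination function that maps $\{q\}$ to $\varphi(q)$ and every other multiset to zero. Parts (a) and (b) give a dichotomy that does not need Assumption 4.

**Corollary 17.** *Let $\varphi:\mathbb Q\cap[0,1]\to\mathbb Q\cap[0,1]$ be computable in polynomial time. Then $\{\mathrm{mean},\varphi\}$ is liftable if $\varphi$ is a polynomial, and hard otherwise.*

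Thus $1/(2+x)$ is hard, although it is analytic and stays away from 0 and 1. For general combination functions, no such two-way dichotomy should be expected.

**Example 18.** Let $f$ map a multiset of size $n$ to its mean raised to the power $\lceil\log_2(n+1)\rceil$. By (3) and Theorem 6, every $\{\mathrm{mean},f\}$-network has inference in time $2^{(\log N)^{O(1)}}$. Under Assumption 4, this set is therefore not hard, and by Theorem 14(c) it is not liftable. □

### 5.3. RBNs with combination functions that have a neutral element

A number $e$ is *neutral* for $f$ if adding a copy of $e$ to a nonempty multiset never changes the value. Examples include max, min, noisy-or, the threshold function of [13], and every function of the sum of the arguments. For such functions the mean is not needed.

**Theorem 19.** *Let $f$ be a polynomial-time combination function with a neutral element. Then $\{f\}$ is liftable if $f$ is constant on nonempty multisets, and hard otherwise.*

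**Proof.** In the first case, combination expressions do not depend on the interpretation, so all orders are bounded.

In the second case, choose constants with $\gamma=|f\{q_1,\dots,q_j\}-f\{e\}|>0$, and put
$$F=f\{r(Y)q_1+(1-r(Y))e,\ \dots,\ r(Y)q_j+(1-r(Y))e\mid Y\}.$$
Its value is $g(t)$, where $t$ is the number of true atoms and $g$ is a polynomial of degree at most $N$. So $F$ is short, and $\mathrm{ord}_NF=\deg g$ by Lemma 15. By neutrality, $|g(1)-g(0)|=\gamma$, so $|g'|\ge\gamma$ somewhere in $[0,1]$.

We use the bound of Ehlich–Zeller and Rivlin–Cheney, in the form given by Nisan and Szegedy [15]: if $0\le g(t)\le1$ for $t=0,\dots,N$, and $|g'|\ge\gamma$ somewhere in $[0,N]$, then $\deg g\ge\sqrt{\gamma N/(1+\gamma)}$. Corollary 10 now applies. □

## 6. On the role of types and exact values

The inference problem of [13] compares a probability with a given threshold. Our hardness results use short formulas, so the probabilities involved have a known polynomial bound on their length. They can be recovered exactly by binary search and continued fractions. The threshold problem is therefore $\#\mathrm P_1$-hard in the same cases.

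Types enter the lower bounds only as a source of values for $\theta,\sigma,\tau$. If these three root probabilities are part of the input, we can interpolate directly in Lemma 9. The algorithm of Theorem 6 also accepts root probabilities as input, in time polynomial in their length. Hence the classification holds for untyped domains in that setting, which resembles the one in Jaeger's lower bounds for quantifier-free weighted formulas [7].

When the language can express very rare events, neither types nor numerical inputs are needed.

**Theorem 20.** *Suppose that for every $j$, some untyped $\mathcal F$-network has a proposition whose probability has $N^{O(1)}$ bits and lies in $(0,2^{-N^j}]$ for all large $N$. Then, for short $F$, the network of Theorem 7 can be taken untyped, with all probabilities fixed.*

**Proof.** In Lemma 9, $R$ and $R_0$ are sums over interpretations of products of polynomially many local probabilities. Since $F$ is short, their coefficients have polynomial length.

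Consider a univariate polynomial whose coefficients have numerators and denominators bounded by $2^\beta$. Its value at a known point $x\in(0,2^{-3\beta-3}]$ is within $2^{-2\beta-2}$ of its constant coefficient. Continued fractions recover that coefficient. Subtracting it, dividing by $x$ and repeating recovers the others.

The probability of a proposition is realizable, by adding dummy variables to every relation of its network. Use one such probability for $\tau$, small enough for the coefficients of $R$ and $R_0$. After this substitution the coefficients still have polynomial length, so we can choose $\sigma$ in the same way, and then $\theta$. From the two resulting probabilities, recover $R$ and $R_0$ by undoing the substitutions in reverse order. The finitely many small values of $N$ are handled by a table. □

The hypothesis holds for max and noisy-or, since $N^j$ fair atoms are all false with probability $2^{-N^j}$. For those two functions, hardness already follows from [1,5]. It also holds for the mean with the continuous link $\max(0,2x-1)$: apply the link to the mean of $N^{j+1}$ atoms of probability $1/4$, and use the Chernoff bound.

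## 7. Conclusion

We have related the domain complexity of exact inference, for arbitrary polynomial-time combination functions, to the order of probability formulas. Inference is exponential only in a polynomial of the order, and over typed domains every formula supports first-order model counting on as many elements as its order. In the presence of the mean, low-degree polynomials are liftable and every non-polynomial function is hard. Under Assumption 4, the boundary is degree $(\log n)^{o(1)}$.

Three questions remain open. We have not proved the general lower bound for untyped networks with all probabilities fixed, beyond the case of Theorem 20. Our reductions use exact values, so they do not classify the approximation of conditional probabilities. Finally, we have kept the network fixed, and the questions of Mauá and Cozman call for a separate analysis when it is part of the input.
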